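# On the Sample Complexity of OCBA Tree Search with Sample Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Fu and Xu introduced a Monte Carlo tree search based on optimal computing budget allocation (OCBA-MCTS). They asked whether it is $(\epsilon,\delta)$-correct and how many rollouts it needs. We study the algorithm as they implement it, with regularized sample variances, on problems with horizon $H\ge2$, rewards in $[0,1]$ and a bounded number of successors per action. With two actions per state, the algorithm is $(\epsilon,\delta)$-correct. For fixed $H$, its worst-case budget is of exact order

$$\Big[\epsilon^{-2}\log(1/\delta)+\big(\epsilon^{-1}\log(1/\delta)\big)^{3/2}\Big]^{(3/2)^{H-1}}$$

whenever $\epsilon\le1/8$ and $\log(1/\delta)$ exceeds a constant multiple of $\log^2(1/\epsilon)$. At fixed $\epsilon$ and $\delta$, the budget is doubly exponential in $H$. With three or more actions, no finite budget suffices in the worst case for small $\epsilon$ and $\delta$. After a safeguard is added, the formula holds with $2$ in place of $3/2$. Finally, on an explicit two-action problem, the root value error after $N$ rollouts is almost surely $N^{-1/(H+1)+o(1)}$.

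## I. Introduction

We study planning in a finite-horizon Markov decision process (MDP) that is available through a simulator. Monte Carlo tree search (MCTS) spends a budget of rollouts and then recommends a first action. A tree policy decides where each rollout goes.

The standard tree policy, UCT [3], samples apparently inferior actions very rarely. Li, Fu and Xu [1] replaced it by the optimal computing budget allocation (OCBA) rule [2], partly in order to explore such actions more. They gave asymptotic results for normal samples with known variances, and their experiments, which use sample variances, outperformed UCT. They left $(\epsilon,\delta)$-correctness and sample complexity as open questions. To our knowledge, no sample complexity bound for their algorithm has appeared since.

For a single decision stage, more is known. Li and Gao [8] analyzed the limiting allocation of OCBA with known variances. Wu and Zhou [9] showed that an unusually small sample variance can freeze the best alternative, so that the error probability decays at best polynomially. Li and Wan [10] proved that, for normal alternatives with unknown variances, no consistent procedure tracking the rate-optimal allocation has exponentially small error. In trees, Yue et al. [11] addressed the reliability of the variance estimate by developing a consistent estimator for use in the OCBA rule.

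For bandit-based tree policies, Coquelin and Munos [4] and Orseau and Munos [5] proved super-exponential lower bounds on a deterministic chain. We borrow the shape of their example. From [5] we also take the device of proving geometric growth of the visit counts before proving faster growth. Propagating error bounds up the tree is likewise a familiar approach [6]. Other planners need only about $\epsilon^{-2}$ rollouts, up to logarithms, when the horizon and branching are fixed [7].

The mechanism studied here is different. The "samples" that OCBA-MCTS records for an action contain the successive *running estimates* of the child's value. For a deterministic move, their sample variance therefore vanishes as the estimate settles, however noisy or unexplored the subtree is. A small sample variance, which is a rare event in [9], becomes the normal state of affairs, and the resulting loss of visits compounds with depth.

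Our contributions, for rewards in $[0,1]$ and bounded branching, are as follows.

1. For two actions per state, we prove a sample complexity upper bound. We match it up to a constant factor at fixed horizon when $\delta$ is small relative to $\epsilon$.
2. For three or more actions, we show that the worst-case budget is infinite for small $\epsilon$ and $\delta$. For a safeguarded rule, we obtain matching bounds in the same range as above.
3. We give a two-action example on which the algorithm fails with probability close to one until the budget is doubly exponential in $H$.
4. We determine the exact almost sure convergence exponent on two further examples.

**Remark 1.** Our results concern the actual error probability of the algorithm run in [1, Section V]. The theorems of [1] assume normal samples with known variances, and their probability of correct selection is a posterior probability. We make no claim about that idealized model.

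Section II formulates the problem and Section III describes the algorithm. Section IV states the general bounds, Section V gives the examples, and Section VI concludes. All proofs are in the appendices.

## II. Problem Formulation

A node $\mathbf x$ is a state together with a stage, and its *height* is the number of stages that remain. The root $\mathbf x_H$ has height $H\ge2$. Nodes of height zero are terminal, other nodes may be terminal too, and terminal nodes have value zero.

Each node has at most $K\ge2$ actions. Taking action $a$ at $\mathbf x$ produces a fresh independent draw of a reward $R\in[0,1]$ and a successor $\mathbf y$, which has at most $B$ possible values. Different paths may share nodes. The optimal values satisfy

$$Q(\mathbf x,a)=\mathbb E[R+V^*(\mathbf y)],\qquad V^*(\mathbf x)=\max_aQ(\mathbf x,a).$$

If $\hat a_N$ is recommended after $N$ rollouts, the *loss* is $V^*(\mathbf x_H)-Q(\mathbf x_H,\hat a_N)$. The *sample complexity* $N^*(\epsilon,\delta)$ is the least $N_0\ge Kn_0$ such that, for every such MDP and every $N\ge N_0$, the loss exceeds $\epsilon$ with probability at most $\delta$. Here $n_0$ is the initial sample size of Section III. The algorithm is $(\epsilon,\delta)$-correct if $N^*(\epsilon,\delta)<\infty$.

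Our examples are *chains*, with nonterminal nodes $\mathbf x_H,\dots,\mathbf x_1$. For $h\ge2$, the action **go** moves from $\mathbf x_h$ to $\mathbf x_{h-1}$ with reward zero. At $\mathbf x_1$, go pays a *prize* and ends the episode. Every other action pays a reward and ends the episode. In a two-action chain, the other action is called **stop**.

## III. Algorithm Description

### A. Rollouts and backups

The parameters are an integer $n_0\ge2$ and a number $\sigma_0>0$. Let $N(\mathbf x,a)$ be the number of samples of $a$ at $\mathbf x$, and let $n(\mathbf x)=\sum_aN(\mathbf x,a)$. A node is *initialized* once each of its actions has at least $n_0$ samples.

A rollout descends through initialized nonterminal nodes by the tree policy. Its path ends if it reaches a terminal node. If it first meets an uninitialized node, it takes an action with fewer than $n_0$ samples and ends at the successor. From the last node of the path, a *simulation* plays uniformly random actions, and its return is averaged into that node's estimate $\hat V$.

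Each pair $(\mathbf x,a)$ on the path, from the bottom up, then receives the sample $\hat Q=R+\hat V(\mathbf y)$. Let $\bar Q(\mathbf x,a)$ be the mean of its samples. The *backup* at $\mathbf x$ is

$$\begin{aligned}\bar V(\mathbf x)&\leftarrow\Big(1-\frac1{N(\mathbf x)}\Big)\bar V(\mathbf x)+\frac{\bar Q(\mathbf x,a)}{N(\mathbf x)},\\ \hat V(\mathbf x)&\leftarrow\frac{\bar V(\mathbf x)}{5N(\mathbf x)}+\Big(1-\frac1{5N(\mathbf x)}\Big)\max_{a'}\bar Q(\mathbf x,a'),\end{aligned}\tag{1}$$

where $N(\mathbf x)\ge n(\mathbf x)$ counts all visits to $\mathbf x$. The recommendation maximizes $\bar Q(\mathbf x_H,\cdot)$.

All estimates start at zero and remain in $[0,H]$. Hence, after a backup,

$$\big|\hat V(\mathbf x)-\max_a\bar Q(\mathbf x,a)\big|\le H/n(\mathbf x).\tag{2}$$

On a chain, all estimates lie in $[0,1]$, and (2) holds with $1$ in place of $H$.

The variance estimate of [1, Section V] is

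$$\hat\sigma^2(\mathbf x,a)=\frac{S(\mathbf x,a)}{N(\mathbf x,a)},\qquad S=\sigma_0^2+\sum_t(\hat Q^t-\bar Q)^2,\tag{3}$$

where $\hat Q^t$ is the $t$-th sample. For every real $\mu$,

$$\sigma_0^2\le S\le\sigma_0^2+\sum_t(\hat Q^t-\mu)^2.\tag{4}$$

### B. Tree policy

We drop $\mathbf x$ from the notation. Let $b$ maximize $\bar Q_a$, and put $\Delta_a=\bar Q_b-\bar Q_a$. The OCBA weights and targets are

$$w_a=\frac{\hat\sigma_a^2}{\Delta_a^2}\ \ (a\ne b),\qquad w_b=\hat\sigma_b\Big(\sum_{a\ne b}\frac{w_a^2}{\hat\sigma_a^2}\Big)^{1/2},\qquad\tilde N_a=\frac{(n+1)w_a}{\sum_jw_j}.\tag{5}$$

The *original rule* of [1] selects an action maximizing $\tilde N_a-N_a$. With two actions, the gap cancels and $\tilde N_a$ is proportional to $\hat\sigma_a$. The rule then selects an action that minimizes

$$(N_a+1/2)/\hat\sigma_a.\tag{6}$$

We use (6) also when the gap is zero. All other ties may be resolved arbitrarily.

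We also consider a *guarded rule*, which differs only at nodes with at least three actions. There it replaces $\Delta_a$ by $\max(\Delta_a,\Delta_0)$ for a fixed $\Delta_0\in(0,1]$. It then maximizes the ratio $\tilde N_a/N_a$, as in OCBA-D [9]. **For $K=2$ the two rules coincide.** Since the targets sum to $n+1$, both rules select only actions with $N_a<\tilde N_a$.

## IV. Analysis of OCBA-MCTS

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $H,K,B,n_0,\sigma_0,\Delta_0$. They may change from line to line. Put

$$p=\begin{cases}3/2,&K=2,\\2,&K\ge3,\end{cases}\qquad\ell=\log\frac1{\epsilon\delta},\qquad M=\frac{\ell}{\epsilon^2}+\Big(\frac\ell\epsilon\Big)^p.$$

### A. Exploration across levels

The exponent $p$ has a simple informal explanation. An action whose $k$ samples have settled has $\hat\sigma^2$ of order $1/k$. If a sibling has a noisy reward, (5) and (6) give the settled action only about $n^{1/p}$ of the node's $n$ visits. After $H$ levels, about $N^{p^{-H}}$ visits remain.

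This argument is incomplete, because noisy siblings make the value estimates fluctuate and so raise the variances higher in the tree. The lower bounds must control that feedback. Theorem 6 shows what happens when it acts freely.

### B. Sample complexity upper bound

**Theorem 1 (Upper bound).** *Under the guarded rule, for all $\epsilon,\delta\in(0,1/2]$,*

$$N^*(\epsilon,\delta)\le(\lambda M)^{p^{H-1}}.$$

*Here $\lambda$ does not depend on $\epsilon$ or $\delta$, and $\log\lambda=O(H\log H)$ when the other parameters are fixed.*

In particular, the original algorithm is $(\epsilon,\delta)$-correct when $K=2$.

### C. Lower bounds

**Theorem 2 (Matching lower bound).** *Let $\epsilon\le1/8$ and $\log(1/\delta)\ge C\log^2(1/\epsilon)$, for a sufficiently large $C$. Under the guarded rule,*

$$N^*(\epsilon,\delta)\ge c\,M^{p^{H-1}}.$$

*The bound holds already on chains.*

Thus the smallest exponents in any bound $N^*\le C\epsilon^{-r}\ell^{r'}$ are exactly $r=2p^{H-1}$ and $r'=p^H$. For two actions and $H=10$, the exponent $r$ is about $77$.

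**Corollary 3 (Probability of false selection).** *Under the guarded rule, on each fixed MDP with a unique optimal root action, the probability of false selection is at most $\exp(-cN^{p^{-H}})$ for large $N$, where $c$ also depends on the MDP. There is a fixed chain, with distinct action values at every node, on which this probability is at least $\exp(-CN^{p^{-H}})$ for large $N$ under either rule.*

The next observation explains why a safeguard is needed.

**Proposition 4.** *Under the original rule with $K\ge3$, we have $N^*(\epsilon,\delta)=\infty$ whenever $\epsilon<1/2$ and $\delta<(1-2^{1-H})^{n_0}$.*

**Remark 2.** The large exponents come from the vanishing variance estimate. If a fixed positive constant is added to $\hat\sigma^2$ in the guarded rule, Lemma 1 below gives $N_a\ge cn$. The induction in Appendix A then runs with $p=1$ and $g(u)=\sqrt{\Lambda/u}$, using Hoeffding's inequality for the sample means. It gives $N^*\le C\ell/\epsilon^2$.

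## V. Examples

Theorem 2 uses events of small probability. The following two-action chains show that the original algorithm is also slow on typical runs.

### A. Fixed accuracy and growing horizon

Let the prize be $1$. Let stop at $\mathbf x_h$ pay $\nu_h\pm\rho_h$ with equal probabilities, where

$$\nu_h=\frac12-\frac1{4h},\qquad\rho_h=\frac1{16h^2}.$$

Recommending stop has loss greater than $1/2$.

**Theorem 5 (Doubly exponential budget).** *For each $\eta\in(0,1)$ there are $c>0$ and $H_0$, depending only on $\eta,n_0,\sigma_0$, with the following property. If $H\ge H_0$, then with probability at least $1-\eta$ the algorithm recommends stop for every budget*

$$2n_0\le N\le\exp\big(c\,(3/2)^H\big).$$

*Consequently, for $K=2$, fixed $B,n_0,\sigma_0$ and fixed $\epsilon,\delta\le1/2$,*

$$\log\log N^*(\epsilon,\delta)=H\log(3/2)+O(\log H).$$

For comparison, uniformly random play finds the prize after $2^H$ episodes on average.

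### B. Fixed problem and growing budget

Let the prize be the constant $1/2$. Let stop pay $0$ or $1/2$ with equal probabilities at every $\mathbf x_h$ with $h\ge2$. Write $\hat V_N$ for the root estimate after $N$ rollouts.

**Theorem 6 (Almost sure rates).**

*(a) If stop at $\mathbf x_1$ pays $0$ or $1$ with equal probabilities, then almost surely*

$$\hat V_N-V^*(\mathbf x_H)=N^{-1/(H+1)+o(1)}.$$

*(b) If stop at $\mathbf x_1$ pays $0$ or $1/2$ with equal probabilities and $H\ge3$, then almost surely*

$$V^*(\mathbf x_H)-\hat V_N=N^{-1/(H-3/4)+o(1)}.$$

In (b), every action gap is $1/4$ and the optimal path has no noise at all. Even so, the error decays more slowly than $N^{-1/2}$.

## VI. Conclusion and Future Research

OCBA-MCTS with sample variances is $(\epsilon,\delta)$-correct for two actions, but the best possible exponents of $1/\epsilon$ and $\log(1/\delta)$ grow like $(3/2)^H$. With more actions it needs a safeguard, and under the guarded rule both exponents equal $2^H$. Keeping the variance estimate bounded away from zero removes this growth.

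Three questions are not settled here. The first is the exact dependence on $\epsilon$ when $\delta$ is fixed. The second is whether the upper bound in Corollary 3 holds for the original rule with $K\ge3$ and distinct action values. The third is whether Theorem 6(a) gives the slowest almost sure rate for two actions.

## Appendix A. Upper Bound

In all proofs, each pair $(\mathbf x,a)$ has its own i.i.d. sequence of outcomes, which supplies its successive samples. Simulations use separate, independent randomness.

In this appendix, $C$ is bounded by a polynomial in $H$ whose coefficients depend only on the other parameters. Let $\hat\sigma_a(k)$ be the value of $\hat\sigma_a$ after $k$ samples, and put $q=2p-2\in\{1,2\}$.

**Lemma 1.** *Under the guarded rule, every action $a$ at an initialized node satisfies*

$$n\le C\max_{1\le k\le N_a}\frac{k}{\hat\sigma_a(k)^q}\le CN_a^p.$$

*Proof.* The second inequality follows from $\hat\sigma_a(k)^2\ge\sigma_0^2/k$. Since every $\hat\sigma$ is at most $C$, the maximum is at least $N_a/C$. It therefore suffices to bound $N_j$ for each $j\ne a$ with $N_j>n_0$.

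Consider the last selection of $j$, and let $k$ be the count of $a$ at that time. At a two-action node, (6) gives $N_j\le Ck/\hat\sigma_a(k)\le Ck/\hat\sigma_a(k)^q$.

At a larger node, $q=2$ and $N_j-1\le kw_j/w_a$. If $a\ne b$, then $w_a\ge\hat\sigma_a^2/H^2$ and $w_j\le C$. If $a=b$, then $w_a\ge\hat\sigma_aw_j/\hat\sigma_j$. In both cases $w_j/w_a\le C/\hat\sigma_a(k)^2$. ∎

*Proof of Theorem 1.* Fix $N$ and define

$$\Lambda=\log\frac{5N(KB)^{H+1}}\delta,\qquad g(u)=\sqrt{\frac\Lambda u}+\frac{\Lambda}{u^{1/p}}.$$

For a pair $(\mathbf x,a)$, let $Z_t=R_t+V^*(\mathbf y_t)$ be formed from its $t$-th outcome. These variables are i.i.d. in $[0,H]$, with mean $Q$ and some variance $v$. Let $\bar Z_k$ be the mean of the first $k$.

There are at most $(KB)^{H+1}$ reachable pairs. With probability at least $1-\delta$, for all of them and all $k\le N$,

$$|\bar Z_k-Q|\le C\big(\sqrt{v\Lambda/k}+\Lambda/k\big),\tag{7}$$

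$$\sum_{t\le k}(Z_t-\bar Z_k)^2\ge vk/2-C_1\Lambda,\tag{8}$$

where $C_1=O(H^2)$. Indeed, (7) is Bernstein's inequality. Applied to $(Z_t-Q)^2$, whose variance is at most $H^2v$, the same inequality gives $\sum_{t\le k}(Z_t-Q)^2\ge vk/2-C\Lambda$. Hoeffding's inequality gives $k(\bar Z_k-Q)^2\le C\Lambda$, and subtraction yields (8). Each of the five one-sided bounds used fails with probability at most $e^{-\Lambda}$.

On this event, we show by induction on $h$ that, after any backup at a node of height $h$ with count $n$,

$$\max_a|\bar Q_a-Q_a|\le A_h\,g\big(n^{p^{1-h}}\big),\qquad|\hat V-V^*|\le A_h\,g\big(n^{p^{1-h}}\big),\tag{9}$$

with $A_h\le C^h$. Since $g(u)\ge1/u$ for $u\ge1$, this is trivial at uninitialized nodes. By (2), the second bound follows from the first after increasing $A_h$ by $H$.

*Height one.* Here $\hat Q^t=Z_t$. Let $k$ attain the maximum in Lemma 1, so that $N_a\ge k\ge n^{1/p}/C$.

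If $vk\ge4C_1\Lambda$, then (8) gives $\hat\sigma_a(k)^2\ge v/4$. Hence $n\le CN_a/v^{q/2}$, and so $v/N_a\le C/n$. If instead $vk<4C_1\Lambda$, then

$$v\Lambda/N_a\le C\Lambda^2/k^2\le C\Lambda^2/n^{2/p}.$$

In either case (7) gives $|\bar Q_a-Q_a|\le Cg(n)$.

*Height $h\ge2$.* Put $m=N_a$ and $\theta=p^{2-h}\le1$. The first $n_0$ differences $|\hat Q^t-Z_t|$ are at most $H$. For each later sample, the successor $\mathbf y$ is either terminal, so that the difference is zero, or it has just been backed up. On the $j$-th such passage to a given $\mathbf y$, we have $n(\mathbf y)\ge j$. Therefore

$$\sum_{t\le m}|\hat Q^t-Z_t|\le n_0H+BA_{h-1}\sum_{j\le m}g(j^\theta)\le n_0H+3BA_{h-1}\,m\,g(m^\theta).$$

The last step uses $\sum_{j\le m}j^{-s}\le3m^{1-s}$ for $0\le s\le2/3$. Together with (7), this gives $|\bar Q_a-Q_a|\le CA_{h-1}g(m^\theta)$. Lemma 1 gives $m\ge n^{1/p}/C$, which proves (9).

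At the root $n=N$, so the loss is at most $2A_Hg(u)$, where $u=N^{p^{1-H}}$. Write $u=tM$ with $t\ge1$. Since $\log M\le5\ell$, we have $\Lambda\le C2^H\ell(1+\log t)$. Hence

$$2A_Hg(u)\le C2^HA_H\,\epsilon\,(1+\log t)/\sqrt t.$$

This is at most $\epsilon$ for all $t\ge(C2^HA_H)^3$, after enlarging $C$. The logarithm of this threshold is $O(H\log H)$. ∎

## Appendix B. Lower Bounds

On a chain, the samples of go at $\mathbf x_{h+1}$ have a simple form. The first $n_0$ are averages of simulation returns from $\mathbf x_h$. The rest are the values of $\hat V(\mathbf x_h)$ after its successive backups.

We first construct reward sequences whose sample variance is large but whose running mean is unusually steady.

**Lemma 2.** *Let $W$ be a simple symmetric random walk started at zero, and let $T\ge3$. With probability at least $\exp(-C\log^2T)$,*

$$0\le W_k\le1+\sqrt{k/\log T}\qquad\text{for all }k\le T.\tag{10}$$

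*Proof.* Require $W_1=1$ and $W_2=0$. For each $t=2^j$ with $2\le t\le T$, require the walk on $[t,2t]$ to go from $0$ to $0$ inside $\{0,\dots,w\}$, where $w=\lceil\sqrt{t/\log T}\rceil$. These requirements imply (10).

Put $\phi=\pi/(w+2)\le\pi/3$. The walk killed outside $\{0,\dots,w\}$ has eigenvalues $\cos i\phi$ and orthonormal eigenvectors $x\mapsto\sqrt{2/(w+2)}\,\sin(i(x+1)\phi)$, for $1\le i\le w+1$. Since $t$ is even, the probability for one block is

$$\frac2{w+2}\sum_{i=1}^{w+1}\sin^2(i\phi)\cos^t(i\phi)\ge\frac{8}{(w+2)^3}\,e^{-t\phi^2}\ge T^{-C}.$$

There are at most $\log_2T$ blocks. ∎

Call a $0$–$1$ sequence *low* if the number of zeros minus the number of ones among its first $k$ terms satisfies (10). Call it *high* if its complement is low. The running mean of a low sequence satisfies

$$0\le\frac12-\bar X_k\le\frac1{2k}+\frac1{2\sqrt{k\log T}}\qquad(k\le T).\tag{11}$$

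For $k\ge4$ the right side is at most $3/8$, so the sample variance is at least $7/64$. For $k<4$ we use (4). Thus low and high sequences have $\hat\sigma(k)\ge c$ for all $k\le T$.

Now consider a chain whose prize has mean $1/2+2\epsilon$, and on which stop pays $0$ or $1$ with equal probabilities at every node.

- If $K=2$, put $\mu_h=1/2$.
- If $K\ge3$, put $\mu_h=1/2+\epsilon h/(2H)$, and add at each $\mathbf x_h$ a third action, **hold**, that pays the constant $\mu_h$.

Any recommendation other than go has loss at least $3\epsilon/2$.

Let $E_T$ be the event that both of the following hold:

- Every stop sequence is low, except that the one at the root is high when $K=2$.
- Every simulation from a nonterminal node chooses stop at once and returns $0$.

There are at most $n_0H$ such simulations, so Lemma 2 gives $P(E_T)\ge\exp(-C\log^2T)$. The event $E_T$ is independent of the prizes.

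**Lemma 3.** *Let $n_0\le m\le T$. On $E_T$, under the guarded rule, go is not recommended at any budget $N\ge Kn_0$ such that*

*(a) $N\le\min(T,cm^{p^H})$, if the first $m$ prizes equal $1/2$;*

*(b) $N\le\min(T,cm^{p^{H-1}})$, if the first $m$ prizes are the start of a low sequence.*

*The same holds under the original rule, with $c$ depending also on $\epsilon$.*

*Proof.* Let $\tau$ be the rollout that draws prize number $m+1$. Consider the statistics after any rollout numbered at most $\min(T,\tau-1)$.

We have $\bar Q(\mathbf x_1,\text{go})\le1/2$, and backups form convex combinations. By induction on $h$, it follows that $\bar Q(\mathbf x_h,\text{go})\le\mu_{h-1}$ for all $h$, and $\hat V(\mathbf x_h)\le\mu_h$ for $h<H$. At the root, the first $n_0$ samples of go are zero. Its mean is therefore strictly below that of stop if $K=2$, and below that of hold if $K\ge3$. So go is not recommended, and it remains to bound $\tau$ from below when $\tau\le T$.

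*The variance of go is small.* Let $h<H$, and let $\mathbf x_h$ be initialized with count $n$. If $K\ge3$, then $\max_a\bar Q_a=\mu_h$. If $K=2$, then $\max_a\bar Q_a$ lies between $\bar Q_{\rm stop}$ and $1/2$, and Lemma 1 gives $N_{\rm stop}\ge cn$. In both cases, (2) and (11) give

$$\big(\hat V(\mathbf x_h)-\mu_h\big)^2\le\frac C{n^2}+\frac C{n\log T}.$$

This holds trivially before initialization, and its sum over $n\le T$ is at most $C$. By (4), $S(\mathbf x_h,\text{go})\le C$ for every $h\ge2$. In case (a), also $S(\mathbf x_1,\text{go})=\sigma_0^2$.

*Go is selected rarely.* Suppose that the tree policy selects go at one of these nodes, when go has count $k$ and the node has count $n$. If $K=2$, then (6) and $\hat\sigma_{\rm stop}\ge c$ give $k^{3/2}\le Cn$.

If $K\ge3$, then hold has the strictly largest mean, and $w_{\rm stop}\ge c$. The gap used for go is at least $\Delta_0$ under the guarded rule, and at least $\epsilon/(2H)$ under the original rule. Hence

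$$k<\tilde N_{\rm go}\le(n+1)\,w_{\rm go}/w_{\rm stop}\le Cn/k.$$

In all cases $n\ge ck^p$.

In rollout $\tau$, the tree policy selects go at every node. Let $k_h$ and $n_h$ be the counts at $\mathbf x_h$ just before that rollout. Then $k_1=m$, $k_{h+1}\ge n_h$ and $\tau>n_H$. In case (a), apply $n_h\ge ck_h^p$ for all $h\ge1$. In case (b), apply it for $h\ge2$ and use $n_1\ge m$. ∎

*Proof of Theorem 2.* Put $L=\log(1/\delta)$ and $T=\lceil M^{p^{H-1}}\rceil$. Under the hypothesis, $L\le\ell\le2L$. We use two prize distributions.

For the first, the prize is $1$ with probability $4\epsilon$ and $1/2$ otherwise. Take $m=\lfloor L/(16\epsilon)\rfloor$. The condition of Lemma 3(a) has probability $(1-4\epsilon)^m\ge e^{-8\epsilon m}\ge\delta^{1/2}$.

For the second, the prize is Bernoulli with mean $1/2+2\epsilon$. Take $m=\lfloor L/(64\epsilon^2)\rfloor$. The first $m$ terms of a low sequence contain some number $j\le m/2$ of ones and $j+W_m$ zeros, with $W_m\le1+\sqrt m$. Their likelihood ratio against fair coins is

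$$(1-16\epsilon^2)^j(1-4\epsilon)^{W_m}\ge e^{-16\epsilon^2m-8\epsilon(1+\sqrt m)}\ge e^{-32\epsilon^2m-2}\ge e^{-2}\delta^{1/2}.$$

By Lemma 2, the condition of Lemma 3(b) has probability at least $\delta^{1/2}\exp(-C\log^2T)$.

In either case, $E_T$ and the prize condition hold together with probability at least $\delta^{1/2}\exp(-C\log^2T)$. Moreover,

$$\log^2T\le C\big(\log^2L+\log^2(1/\epsilon)\big).$$

If the constant in the hypothesis is large enough, this probability exceeds $\delta$, and $n_0\le m\le T$.

Use the first distribution if $(\ell/\epsilon)^p\ge M/2$, so that $m^p\ge cM$. Otherwise use the second, so that $m\ge cM$. Lemma 3 completes the proof. ∎

*Proof of Corollary 3.* For the upper bound, apply Theorem 1 with a fixed $\epsilon$ smaller than the root gap, and with $\log(1/\delta)=cN^{p^{-H}}$ for a small $c$.

For the lower bound, use the first prize distribution with $\epsilon=1/8$. Apply Lemma 3(a) with $T=N$ and $m=\lceil CN^{p^{-H}}\rceil$. The required event has probability at least $2^{-m}\exp(-C\log^2N)$. ∎

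*Proof of Proposition 4.* Given $N\ge Kn_0$, take a chain with prize $1$ and with stop rewards $0$ below the root. At the root, offer go and two actions that pay the constants $1/2$ and $1/2-1/(2N)$.

With probability $(1-2^{1-H})^{n_0}$, all initial samples of go at the root are zero. While go has only these samples, its weight is $4\sigma_0^2/n_0$, and the runner-up has weight at least $4N\sigma_0^2$. During the first $N$ rollouts, therefore, $\tilde N_{\rm go}\le1/n_0<n_0$. So go is not selected again, and the loss is $1/2$. ∎

## Appendix C. Analysis of the Examples

*Proof of Theorem 5.* In this proof, constants depend only on $\eta,n_0,\sigma_0$.

*A likely event.* A simulation from $\mathbf x_h$ reaches the prize with probability $2^{-h}$. Choose $h_0\ge1$ with $n_02^{1-h_0}\le\eta/2$. With probability at least $1-\eta/2$, no simulation from any $\mathbf x_h$ with $h\ge h_0$ reaches the prize.

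Let $\bar X_{h,s}$ be the mean of the first $s$ stop rewards at $\mathbf x_h$. By Hoeffding's inequality, the bounds

$$(\bar X_{h,s}-\nu_h)^2\le A\rho_h^2\log(2hs)/s\qquad\text{for all }h,s\ge1\tag{12}$$

fail with probability at most $\sum_{h,s}2(2hs)^{-A/2}$. This is at most $\eta/2$ for a large constant $A$. We work on the intersection of the two events.

The sample variance of stop is $\rho_h^2-(\bar X_{h,s}-\nu_h)^2$. It is at least $\rho_h^2/2$ if $s\ge2A\log(2hs)$. Otherwise $s\le8A^2h$, and then $\sigma_0^2/s\ge c\rho_h^2$. Hence $\hat\sigma_{\rm stop}\ge c\rho_h$ at all times. Applying (6) at the last selection of go shows that an initialized node with count $n$ has $N_{\rm stop}\ge c\rho_hn$.

*The variance of go.* Let $\tau$ be the first rollout whose path contains an action at $\mathbf x_{h_0}$. Note that $\nu_h+\rho_h<\nu_{h+1}-\rho_{h+1}$. By induction on $h>h_0$, every sample of go at $\mathbf x_h$ before $\tau$ is at most $\nu_{h-1}+\rho_{h-1}$. So stop has the strictly larger mean at each such initialized node, and it is recommended at the root.

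By (2) and (12), these nodes satisfy

$$\big(\hat V(\mathbf x_h)-\nu_h\big)^2\le2/n^2+C\rho_h\log(2hn)/n.$$

Sum over $n$ and use (4). Before $\tau$, if go has $k$ samples at $\mathbf x_h$ with $h>h_0$, then

$$S(\mathbf x_h,\text{go})\le C(1+h^{-2}\log^2k).\tag{13}$$

For $h=h_0+1$ this is trivial, because $k\le n_0$.

*Growth of the counts.* We may assume that $\tau<\infty$. In rollout $\tau$, the tree policy selects go at every $\mathbf x_h$ with $h>h_0$. Just before that rollout, let $k_h$ and $s_h$ be the counts of go and stop, and let $S_h=S(\mathbf x_h,\text{go})$. Then $k_{h+1}=n_0+k_h+s_h$ and $\tau>k_H$. By (6),

$$(k_h+1/2)\sqrt{k_h/S_h}\le(s_h+1/2)/\hat\sigma_{\rm stop}.$$

The bounds $\hat\sigma_{\rm stop}\ge\sigma_0/\sqrt{s_h}$ and $\hat\sigma_{\rm stop}\ge c\rho_h$ give, respectively,

$$s_h\ge\sigma_0^2k_h/S_h,\qquad s_h\ge c\,h^{-2}k_h^{3/2}S_h^{-1/2}.\tag{14}$$

The first of these is immediate if $s_h>k_h$, since $S_h\ge\sigma_0^2$. Otherwise it follows from $s_h+1/2\le k_h+1/2$.

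Put $z_h=\log k_h$, an increasing sequence. If $z_h\le h$, then (13) gives $S_h\le C$, and the first bound in (14) gives $z_{h+1}\ge z_h+c_1$ for some $c_1\in(0,1]$. If $z_h>h$, then $z_{h+1}>h$. By induction, $z_h\ge c_1(h-h_0-1)$.

Beyond a constant height $h_1$, we therefore have $z_h\ge3$ and $\log h\le C\log z_h$. For large enough $h_1$, the second bound in (14) then gives

$$z_{h+1}\ge\frac32z_h\Big(1-\frac{C\log z_h}{z_h}\Big)\ge\frac54z_h\qquad(h\ge h_1).$$

This geometric growth bounds $\sum_{h\ge h_1}(\log z_h)/z_h$ by a constant. The product of the factors in parentheses is thus bounded away from zero, and $z_H\ge c(3/2)^H$. This proves the first assertion. The second follows from the first with $\eta=1/4$, together with Theorem 1. ∎

*Proof of Theorem 6.* We argue almost surely, and constants may be random. By Lemma 1, every action is sampled infinitely often. At each node, the mean of stop converges and $\hat\sigma_{\rm stop}\ge c$. Every nonterminal node has value $1/2$.

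Let $e_h(n)$ be the value of $\hat V(\mathbf x_h)-1/2$ after the $n$-th backup at $\mathbf x_h$. After $k$ samples of go at $\mathbf x_{h+1}$, let $\bar e_h(k)$ be their mean minus $1/2$, and let $\hat\sigma_h(k)$ be given by (3). Say that a sequence $f$ has *order* $\beta$ if it is eventually of one sign and $|f(n)|=n^{-\beta+o(1)}$.

*Step 1: allocation.* Suppose that $\bar e_h$ has order $\beta\in(0,1]$ and $\hat\sigma_h$ has order $\gamma>0$. We claim that $e_{h+1}$ has order $\beta/(1+\gamma)$, with the sign of $\bar e_h$.

Let $k$ be the count of go when $\mathbf x_{h+1}$ has count $n$. Lemma 1 gives $n\le k^{1+\gamma+o(1)}$. At the last selection of go, (6) gives $n\ge ck/\hat\sigma_h(k-1)$. Hence $n=k^{1+\gamma+o(1)}$.

The mean of stop tends to $1/4$, so go eventually has the larger mean. By (2), $e_{h+1}(n)=\bar e_h(k)+O(1/n)$. The claim follows because $\beta/(1+\gamma)<1$.

*Step 2: averaging.* Suppose that $e_h$ has order $\beta\in(0,1)$. We claim that $\bar e_h$ has order $\beta$, with the same sign, and that $\hat\sigma_h$ has order $\min(\beta,1/2)$.

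The first statement follows from $k\bar e_h(k)=O(1)+\sum_{n\le k-n_0}e_h(n)$. For the second, (4) gives

$$\sigma_0^2\le S\le k^{\max(1-2\beta,0)+o(1)},$$

which suffices if $\beta\ge1/2$. If $\beta<1/2$, fix a small $\eta>0$. For large $k$, every $n\in[k^{1-\eta}/2,k^{1-\eta}]$ satisfies $|e_h(n)-\bar e_h(k)|\ge k^{-\beta}$. Thus $S\ge k^{1-\eta-2\beta}/3$. Since $\eta$ is arbitrary, the claim follows.

Together, the two steps show that an order $\beta\le1/2$ for $e_h$ becomes $\beta/(1+\beta)$ for $e_{h+1}$. In other words, each level adds one to $1/\beta$.

*Part (a).* Let $W_s$ be the number of ones minus the number of zeros among the first $s$ stop rewards at $\mathbf x_1$. Then

$$e_1(n)=W_s^+/(2s)+O(1/n),$$

where $s=N_{\rm stop}\ge cn$ by Lemma 1. The law of the iterated logarithm gives $|e_1(n)|\le n^{-1/2+o(1)}$. By (4), $\hat\sigma_1$ has order $1/2$. Also $|\bar e_1(k)|\le k^{-1/2+o(1)}$.

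For a lower bound, note that $s$ passes through every positive integer. Hence

$$k\bar e_1(k)\ge\sum_{s\le ck}\frac{W_s^+}{2s}-O(\log k).\tag{15}$$

Fix $\eta\in(0,1/8)$. By the reflection principle, the event $\max_{s\le t}W_s<t^{1/2-\eta}$ has probability $O(t^{-\eta})$. By Hoeffding's inequality, the event that $|W_{s+j}-W_s|>t^{1/2-\eta}/2$ for some $s\le t$ and $j\le t^{1-3\eta}$ has probability at most $2t^2\exp(-t^\eta/8)$.

Both bounds are summable along powers of two. By the Borel–Cantelli lemma, for all large such $t$, the walk stays at or above $t^{1/2-\eta}/2$ for $\lfloor t^{1-3\eta}\rfloor$ steps by time $2t$. Thus $\sum_{s\le2t}W_s^+/s\ge ct^{1/2-4\eta}$, and monotonicity extends this to all large $t$.

By (15), $\bar e_1$ is eventually positive and has order $1/2$. Step 1 gives order $1/3$ for $e_2$, and iteration gives order $1/(H+1)$ for $e_H$.

*Part (b).* At $\mathbf x_1$, go has $\hat\sigma(k)=\sigma_0/\sqrt k$. By (6), it receives $O(n^{2/3})$ of the $n$ samples, so $\bar V(\mathbf x_1)\to1/4$. After initialization, $\max_a\bar Q_a=1/2$ and $N(\mathbf x_1)=n+O(1)$. Hence (1) gives

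$$e_1(n)\sim-\frac1{20n},\qquad\bar e_1(k)\sim-\frac{\log k}{20k}.$$

By (4), $\hat\sigma_1$ has order $1/2$. Step 1 shows that $e_2$ is eventually negative and has order $2/3$. Steps 2 and 1 then give order $4/9$ for $e_3$. Each further level adds one to $1/\beta$, so $e_H$ has order $1/(H-3/4)$. ∎
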